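\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{times}
\usepackage{natbib}
\usepackage[plain,noend]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Shortcuts for Hommel's procedure with weighted hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hommel's procedure for $m$ hypotheses has an exact shortcut in linearithmic time. We ask what remains of this when the hypotheses carry weights. The answer depends on which of the two standard weighted Simes tests is used. For the test of Hochberg and Liberman we find all rejections at a given level exactly in $O(m^2\log m)$ time, and in $O(m\log^2 m)$ time if the number of distinct weights is bounded. An exact shortcut in nearly linear time for arbitrary weights would give an $n^{7/4+o(1)}$ time algorithm for $(\max,+)$-convolution of $n$ polynomially bounded integers. For the test of Benjamini and Hochberg, deciding whether a hypothesis is rejected is coNP-complete, even for almost equal weights, although small integer weights can be handled exactly. For both tests, if the ratios of the weights are polynomially bounded, a conservative shortcut in $O(\varepsilon^{-2}m\log^2 m)$ time loses at most a factor $1+\varepsilon$ in the significance level.
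\end{abstract}

\section{Introduction}

The procedure of \cite{Hommel1988} controls the familywise error rate (FWER) by applying the test of \cite{Simes1986} to every intersection of $m$ hypotheses in a closed testing procedure \citep{Marcus1976}. It is usable because these $2^m-1$ tests need not be carried out. Hommel gave an exact shortcut in quadratic time. \cite{Meijer2017} reduced this to linearithmic time, and \cite{Meijer2019} to linear time after sorting.

Hypotheses are often given weights that express their importance or their prior plausibility. There are two standard ways to bring weights into the Simes test. \cite{Hochberg1994} divide each $p$-value by its weight; we call this the \emph{ratio test}. \cite{Benjamini1997} replace the rank of each $p$-value by a cumulative weight; we call this the \emph{cumulative test}. Closing either test gives a weighted version of Hommel's procedure, which rejects at least as much as the weighted procedure of \cite{Holm1979}.

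The available exact shortcuts do not cover these two procedures. Those of \cite{Meijer2017}, \cite{Goeman2019} and \cite{Dobriban2020} need local tests that treat the hypotheses symmetrically. Those for weighted Bonferroni tests and their relatives rest on consonance \citep{Hommel2007, Brannath2026, Li2026}, which Hommel's procedure lacks even without weights. The closest earlier work is that of \cite{Tamhane2008}. They concluded that the exact closed procedure appears to be the best way to use weighted Simes tests, noted that it has no simple stepwise structure, and offered conservative step-up shortcuts. As far as we know, no exact shortcut in polynomial time has been given for either test, and the possibility that none exists has not been studied.

In this paper we show that the two tests behave very differently. For the ratio test we give an exact shortcut that finds all rejections at level $\alpha$ in $O(m^2\log m)$ time and all adjusted $p$-values in $O(m^3)$ time. With $L$ distinct weights the rejections take $O(L^2m\log^2m)$ time. We also give evidence, by a reduction from $(\max,+)$-convolution, that linearithmic time is out of reach for arbitrary weights. For the cumulative test there is no exact shortcut in polynomial time for arbitrary weights unless $\mathrm{P}=\mathrm{NP}$, but there is one for small integer weights. Both obstacles concern exactness only. If we give up a fixed, arbitrarily small fraction of $\alpha$, and the ratios of the weights are polynomially bounded, both procedures take $O(m\log^2m)$ time.

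We begin by writing the two tests in a common form and translating closed testing into a family of scheduling problems. We then treat the ratio test, first the algorithms and then the reduction, and after that the cumulative test. We end with the conservative shortcut.

\section{Closed testing with weighted Simes tests}

Let $H_1,\ldots,H_m$, $m\geq2$, be hypotheses with $p$-values $p_i\in(0,1]$ and fixed weights $w_i>0$, and let $0<\alpha<1$. A hypothesis with $p_i=0$ can be rejected and set aside without affecting the others. For $I\subseteq\{1,\ldots,m\}$ write $H_I=\bigcap_{i\in I}H_i$ and $w(I)=\sum_{i\in I}w_i$, and similarly for other sums. Let $w_{\min}$ be the smallest weight and $w_{\mathrm{tot}}$ the sum of all weights.

The ratio test rejects $H_I$ if, for some $k$, the $k$th smallest of the ratios $p_i/w_i$, $i\in I$, is at most $k\alpha/w(I)$. The cumulative test rejects $H_I$ if, for some $j\in I$,
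\[
w(I)\,p_j\leq\alpha\, w(\{l\in I\colon p_l\leq p_j\}).
\]
With equal weights both are the Simes test. They are valid under independence and under positive regression dependence \citep[see][]{Ramdas2019}. Our results concern computation and make no distributional assumption.

To treat the tests together, put
\[
(q_i,u_i)=\begin{cases}(p_i/w_i,\;1)&\text{for the ratio test,}\\(p_i,\;w_i)&\text{for the cumulative test,}\end{cases}
\]
and number the hypotheses so that $q_1\leq\ldots\leq q_m$. Define
\begin{equation}\label{eq_lambda}
\lambda(I)=\max_{j\in I}\frac{u(I\cap[1,j])}{q_j}.
\end{equation}
Since the $q_j$ are sorted, the maximum may also be taken over all $1\leq j\leq m$. Either test rejects $H_I$ if and only if $w(I)\leq\alpha\lambda(I)$.

Closed testing rejects $H_i$ if the local test rejects $H_I$ for all $I\ni i$. The rejected set is therefore $R_\alpha=\{i\colon\tilde p_i\leq\alpha\}$, with adjusted $p$-values
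\[
\tilde p_i=\max_{I\ni i}\frac{w(I)}{\lambda(I)},
\]
which may be truncated at 1 when reported. A shortcut is \emph{exact} if it returns $R_\alpha$ and \emph{conservative} if it returns a subset of $R_\alpha$. Running times count arithmetic operations and comparisons.

\section{The functions $F_i(\lambda)$}

Without weights, Hommel's procedure rejects $H_i$ if and only if $h(\alpha)p_i\leq\alpha$, where $h(\alpha)$ is the largest size of an intersection that is not rejected. The algorithm of \cite{Meijer2017} is built on this rule. With weights it is natural to let $h(\alpha)$ be the largest weight of an intersection that is not rejected. Then $h(\alpha)p_i/w_i\leq\alpha$ still implies $i\in R_\alpha$, since $\lambda(I)\geq w_i/p_i$ for all $I\ni i$.

The converse fails. Take $\alpha=0.05$, weights $1,2,3$ and $p$-values $0.012$, $0.024$, $0.9$. With either test $\tilde p_1=0.048$ and $\tilde p_2=0.06$, so $H_1$ is rejected and $H_2$ is not. As $p_1/w_1=p_2/w_2$, no value of $h(\alpha)$ could make the rule exact.

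We use a different function instead. Call $I$ \emph{$\lambda$-feasible}, or just feasible, if
\[
u(I\cap[1,j])\leq\lambda q_j\qquad\text{for } j=1,\ldots,m,
\]
that is, if $I$ is empty or $\lambda(I)\leq\lambda$. Let $F_i(\lambda)$ be the largest weight of a $\lambda$-feasible set containing $i$, or 0 if there is none.

\begin{lemma}\label{lemma_F}
We have $\tilde p_i=\max_{\lambda>0}F_i(\lambda)/\lambda$, and the maximum is attained at a value of the form $\lambda(I)$.
\end{lemma}

\begin{proof}
If $I\ni i$ is $\lambda$-feasible, then $w(I)/\lambda\leq w(I)/\lambda(I)\leq\tilde p_i$. Conversely, a set $I$ that attains $\tilde p_i$ is $\lambda(I)$-feasible.
\end{proof}

Think of $j$ as a job with duration $u_j$, deadline $\lambda q_j$ and value $w_j$. A set is feasible if a single machine can finish all its jobs on time. Finding the most valuable such set is a classical problem \citep{Lawler1969}. For unit durations it is a matroid problem \citep{Lawler1976}, while for durations equal to the values it is NP-hard \citep{Karp1972}. These two cases correspond to our two tests. Closed testing differs from the classical problem in that it involves all $\lambda$ and all $i$ at once, and compares the optimum only with $\alpha\lambda$.

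\section{An exact shortcut for the ratio test}\label{section_ratio}

For the ratio test, $I$ is feasible if and only if $|I\cap[1,l]|\leq d_l$ for all $l$, where $d_l=\min(m,\lfloor\lambda q_l\rfloor)$. These sets are the independent sets of a matroid \citep{Lawler1976}. We use two standard consequences. First, all maximal feasible subsets of a given set have the same size. Second, if $I$ and $B$ are bases, i.e.\ maximal feasible sets, and $i\in I\setminus B$, then there is a $j\in B\setminus I$ such that $I-i+j$ and $B+i-j$ are both bases \citep{Brualdi1969}.

We let $\lambda$ increase and keep a heaviest feasible set $B$ up to date by exchanges, a familiar technique for this matroid \citep[e.g.][]{Gabow1984}. Introduce a dummy index $m+1$ of weight 0. For feasible $B$, an \emph{exchange} is a pair $(i,j)$ with $i\in\{1,\ldots,m\}\setminus B$ and $j\in B\cup\{m+1\}$ such that $B+i-j$ is feasible. Its \emph{gain} is $w_i-w_j$. An exchange with $j=m+1$ simply adds $i$. Define the slacks $\sigma_l=d_l-|B\cap[1,l]|$ for $1\leq l\leq m$, and $\sigma_0=\sigma_{m+1}=0$. Passing from $B$ to $B+i-j$ raises the count at $l$, by one, precisely when $i\leq l<j$. So $(i,j)$ is an exchange if and only if
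\begin{equation}\label{eq_exchange}
\sigma_l>0\quad\text{for all } i\leq l<j.
\end{equation}

The next lemma shows that one set $B$ determines $F_i(\lambda)$ for every $i$.

\begin{lemma}\label{lemma_exchange}
Let $B$ be feasible and let no exchange have positive gain. Then $B$ is a heaviest feasible set, so $F_i(\lambda)=w(B)$ for $i\in B$. For $i\notin B$, $F_i(\lambda)$ is $w(B)$ plus the largest gain of an exchange $(i,j)$, or 0 if there is no such exchange.
\end{lemma}

\begin{proof}
No index can be added to $B$, so $B$ is a basis. Among the heaviest feasible sets, which are bases too, let $I$ have the largest intersection with $B$. Suppose that $i\in I\setminus B$, and take $j$ as in Brualdi's theorem. Then $(i,j)$ is an exchange, so $w_i\leq w_j$, and $I-i+j$ contradicts the choice of $I$. Hence $I=B$.

Now let $i\notin B$. If $\{i\}$ is not feasible, there is no exchange $(i,j)$ and $F_i(\lambda)=0$. Otherwise let $I$ attain $F_i(\lambda)$. It is a basis, and we again take $j$ as in Brualdi's theorem. From $w(I-i+j)\leq w(B)$ we get $w(I)\leq w(B+i-j)$, so $B+i-j$ attains $F_i(\lambda)$ as well.
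\end{proof}

There are up to $m^2$ relevant values of $\lambda$, and we want to avoid inspecting every hypothesis at each of them. It is enough to inspect the best exchange among the hypotheses that are still undecided.

\begin{lemma}\label{lemma_tree}
Let $U\subseteq\{1,\ldots,m\}$. There is a data structure that gives, whenever $B$ is feasible, an exchange of largest gain among those with $i\in U$, if there is one. It is built in $O(m)$ time, and updated in $O(\log m)$ time when one $d_l$ changes or one index enters or leaves $B$ or $U$.
\end{lemma}

\begin{proof}
Call the indices in $U\setminus B$ \emph{entering} and those in $B\cup\{m+1\}$ \emph{leaving}. Take a balanced binary tree with leaves $1,\ldots,m+1$, and identify each node with its interval $X$ of leaves. Call $l\in X$ \emph{tight in $X$} if it minimizes $\sigma_l$ over $X$. The node stores the sum and the smallest partial sum of the increments $\sigma_l-\sigma_{l-1}$, $l\in X$. It also stores three \emph{restricted} records, which may be empty:
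\begin{enumerate}
\item the heaviest entering $i\in X$ such that no $l\geq i$ is tight in $X$;
\item the lightest leaving $j\in X$ such that no $l<j$ is tight in $X$;
\item a pair of an entering $i\in X$ and a leaving $j\in X$ that maximizes $w_i-w_j$, subject to no $l$ with $i\leq l<j$ being tight in $X$.
\end{enumerate}
Finally it stores the three \emph{unrestricted} records, defined without the conditions on tight positions. The unrestricted pair consists of the other two unrestricted records.

Let $X$ have left child $X'$ and right child $X''$. The sums, minima and unrestricted records of $X$ follow directly from those of its children. We also learn which children contain a position tight in $X$; call these active. In an active child, tightness in the child and in $X$ coincide. For an inactive child, read its unrestricted records in place of its restricted ones.

Record 1 of $X$ is then that of $X''$ if $X''$ is active, and otherwise the better of those of $X'$ and $X''$. Record 2 is that of $X'$ if $X'$ is active, and otherwise the better of the two. Record 3 is the best of four candidates: record 3 of either child, record 1 of $X'$ paired with record 2 of $X''$, and the unrestricted entering index of $X''$ paired with the unrestricted leaving index of $X'$. Each node is thus computed from its children in constant time.

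An update affects the data of at most two leaves, so $O(\log m)$ nodes are recomputed. If $B$ is feasible, the positions tight in the root are those with $\sigma_l=0$. By (\ref{eq_exchange}), record 3 of the root is the required exchange.
\end{proof}

The shortcut is given as Algorithm \ref{alg_sweep}.

\begin{algorithm}[!ht]
\caption{Finding $R_\alpha$ for the ratio test}\label{alg_sweep}
\begin{tabbing}
\enspace Initialize $B=\emptyset$, $U=\{1,\ldots,m\}$ and $d_1=\ldots=d_m=0$\\
\enspace For each $\lambda$ in $\{k/q_l\colon 1\leq k,l\leq m\}$, in increasing order\\
\qquad Set $d_l=k$ for all $k,l$ with $k/q_l=\lambda$\\
\qquad While there is an exchange $(i,j)$ with positive gain, replace $B$ by $B+i-j$\\
\qquad If $w(B)>\alpha\lambda$, remove all elements of $B$ from $U$\\
\qquad While there is an exchange $(i,j)$ with $i\in U$ and $w(B)+w_i-w_j>\alpha\lambda$\\
\qquad\qquad Remove $i$ from $U$\\
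\enspace Return $U$
\end{tabbing}
\end{algorithm}

\begin{theorem}\label{thm_ratio}
For the ratio test with arbitrary positive weights, Algorithm \ref{alg_sweep} finds $R_\alpha$ in $O(m^2\log m)$ time. All adjusted $p$-values can be found in $O(m^3)$ time.
\end{theorem}

\begin{proof}
The set $B$ remains feasible when $\lambda$ increases. By Lemma \ref{lemma_exchange}, $i$ is removed from $U$ if and only if $F_i(\lambda)>\alpha\lambda$ for one of the values visited. These include every $\lambda(I)$, so the output is $R_\alpha$ by Lemma \ref{lemma_F}.

Rank the indices from 1 to $m$ by increasing weight. An exchange with positive gain raises the sum of the ranks in $B$, so at most $m^2$ exchanges are made in the whole run. There are $m^2$ changes to the $d_l$ and at most $m$ removals from $U$. We keep a list of $B\cap U$ and two copies of the structure of Lemma \ref{lemma_tree}, one for $U$ and one for $\{1,\ldots,m\}$. Each of the $O(m^2)$ operations then takes $O(\log m)$ time. Sorting the values of $\lambda$ takes $O(m^2\log m)$ time as well.

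For the adjusted $p$-values we calculate all $F_i(\lambda)$ at each value visited. For $i\notin B$ let $l(i)$ be the first $l\geq i$ with $\sigma_l=0$. By (\ref{eq_exchange}) the best exchange $(i,j)$ uses the lightest $j\leq l(i)$ in $B\cup\{m+1\}$. One backward and one forward pass find these for all $i$ in $O(m)$ time.
\end{proof}

In applications the hypotheses often fall into a few groups of equal weight. The algorithm of \cite{Meijer2017} can then be used as a subroutine. Given $x_1\leq\ldots\leq x_n$, it finds the $n$ numbers
\begin{equation}\label{eq_colmin}
\min_{1\leq j\leq k}\frac{x_{n-k+j}}{j},\qquad k=1,\ldots,n,
\end{equation}
in $O(n\log n)$ time.

\begin{theorem}\label{thm_classes}
For the ratio test with $L$ distinct weights, any one adjusted $p$-value can be found in $O(Lm\log m)$ time, and $R_\alpha$ in $O(L^2m\log^2m)$ time.
\end{theorem}

\begin{proof}
Let $v_1>\ldots>v_L$ be the distinct weights and put $v_{L+1}=0$. Fix $i$, let $E_c=\{i\}\cup\{j\colon w_j\geq v_c\}$, and let $r_c(\lambda)$ be the largest size of a feasible subset of $E_c$. Every $I\ni i$ satisfies
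\[
w(I)=w_i+\sum_{c=1}^L(v_c-v_{c+1})\big(|I\cap E_c|-1\big).
\]
If $\lambda\geq1/q_i$, we can extend $\{i\}$ to a maximal feasible subset of $E_1$, then of $E_2$, and so on. The result has $|I\cap E_c|=r_c(\lambda)$ for all $c$ simultaneously. Hence
\[
F_i(\lambda)=w_i+\sum_{c=1}^L(v_c-v_{c+1})\big(r_c(\lambda)-1\big)\qquad\text{for }\lambda\geq1/q_i,
\]
while $F_i(\lambda)=0$ for smaller $\lambda$.

We have $r_c(\lambda)\geq k$ if and only if the $k$ largest indices of $E_c$ form a feasible set. The jumps of $r_c$ are therefore located at the reciprocals of the numbers (\ref{eq_colmin}), calculated from the $q_j$ with $j\in E_c$. We find and sort all $O(Lm)$ jumps of $F_i$ in $O(Lm\log m)$ time. The maximum in Lemma \ref{lemma_F} is attained at one of them.

If $i<k$ and $w_i=w_k$, then $\tilde p_i\leq\tilde p_k$. Indeed, if $I$ contains $i$ but not $k$, replacing $i$ by $k$ preserves $w(I)$ and does not increase $\lambda(I)$. Bisection within each of the $L$ groups thus finds $R_\alpha$ from $O(L\log m)$ adjusted $p$-values.
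\end{proof}

\section{An obstacle to linearithmic time}

Can nearly linear time be achieved for arbitrary weights? We relate this to the following problem. Given integers $x_i$, $y_j$ for $0\leq i,j<n$ and $z_l$ for $0\leq l\leq2n-2$, decide whether
\begin{equation}\label{eq_conv}
x_i+y_j+z_{i+j}\leq0\qquad\text{for all } i,j.
\end{equation}
This is the decision version of $(\max,+)$-convolution, the calculation of $\max_{i+j=l}(x_i+y_j)$ for all $l$. For polynomially bounded entries, an algorithm for (\ref{eq_conv}) in time $T'(n)$ gives one for the convolution in time $nT'(\sqrt n)$, up to logarithmic factors \citep{Cygan2019}.

\begin{theorem}\label{thm_conv}
Fix a rational $\alpha\in(0,1)$ and let $T(m)\geq m$ be increasing. Suppose that, for arbitrary $p$-values and weights, we can decide in time $T(m)$ whether closed testing with the ratio test rejects all $m$ hypotheses. Then (\ref{eq_conv}) can be decided in $O(\sqrt n\,T(104n))$ time.
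\end{theorem}

\begin{proof}
Split the range of $j$ into $O(\sqrt n)$ blocks of length at most $\sqrt n$. After shifting indices, it suffices to decide (\ref{eq_conv}) for $0\leq i<n$ and $0\leq j<r$, with $r^2\leq n$, using one testing problem with at most $104n$ hypotheses. Rescale the entries so that they have absolute value at most $0.1$.

Put $K=100n$, $V=K^2/10$ and
\[
g(l)=\tfrac12(2n-l)^2,\qquad s_j=K-1-j,\qquad\lambda_{ij}=s_j(1-i/K^2).
\]
We use hypotheses $Y_j$ for $0\leq j<r$, $X_i$ for $0\leq i<n$, and $Z_l$ for $0\leq l\leq n+r-2$, taking $K$ copies of $X_0$ and one of each of the others. They have the following values of $1/q$ and $w$:
\[
\begin{array}{c|c|c}
&1/q&w\\\hline
Y_j&\lambda_{n-1,j}&s_jK^2-V-(s_j-2)\,w(X_0)-g(j)+y_j\\
X_i&1-i/K^2&V-(K-1)i-g(i)+g(0)+x_i\\
Z_l&1-1/K-(l+\frac12)/K^2&g(l)+z_l
\end{array}
\]
In order of increasing $q$ the $Y$'s come first, then the $X$'s, then the $Z$'s. The following facts are read off from the table, using $g(l)-g(l+1)=2n-l-\frac12$.
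\begin{enumerate}
\item The weights of $X_0,\ldots,X_{n-1},Z_0,Z_1,\ldots$ are positive and decrease in this order. Moreover $w(X_0)\leq0.101K^2$ and $w(Z_l)-w(Z_{l+1})\leq2n$.
\item We have $0<w(Y_j)\leq0.9K^3$ and $w(Y_j)+(s_j-2)w(X_0)\leq(s_j-0.1)K^2$.
\item We have $1/q(Y_j)\geq s_j-0.01\geq0.98K$, $\;1/q(X_i)\geq1-0.01/K$ and $1/q(Z_l)\geq1-1.02/K$.
\end{enumerate}
The actual testing problem has weights $\alpha w/K^2$ and $p$-values $\alpha qw/K^2$, which lie in $(0,1)$. In terms of the table, $H_I$ is rejected by the local test if and only if
\begin{equation}\label{eq_scaled}
w(I)\leq K^2\lambda(I).
\end{equation}
Here $\lambda(I)$ is the largest value of $k/q$ over the members of $I$, where $k$ is the rank of the member in order of increasing $q$. We show that (\ref{eq_scaled}) holds for all nonempty $I$ if and only if (\ref{eq_conv}) holds.

We need two identities. Since $g(i+j)-g(i)-g(j)+g(0)=ij$,
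\begin{equation}\label{eq_id1}
w(Y_j)+(s_j-2)w(X_0)+w(X_i)+w(Z_{i+j})=K^2\lambda_{ij}+x_i+y_j+z_{i+j}.
\end{equation}
Direct expansion gives
\begin{equation}\label{eq_id2}
K^2\Big(\frac{s_j+1}{q(Z_l)}-\lambda_{ij}\Big)=(K-j)\big(i+j-l-\tfrac12\big)+j^2-i.
\end{equation}
As $|j^2-i|\leq n$ and $K-j\geq99n$, the right-hand side of (\ref{eq_id2}) is negative for $l=i+j$, and at least $2nk$ for $l=i+j-k$ with $k\geq1$.

First let $I$ consist of $Y_j$, $s_j-2$ copies of $X_0$, $X_i$ and $Z_{i+j}$. The term of rank $s_j$ in $\lambda(I)$ is $\lambda_{ij}$. The earlier terms are at most $\max(\lambda_{n-1,j},s_j-1)\leq\lambda_{ij}$, and the last is smaller than $\lambda_{ij}$ by (\ref{eq_id2}). So $\lambda(I)=\lambda_{ij}$, and by (\ref{eq_id1}) inequality (\ref{eq_scaled}) for this set says that $x_i+y_j+z_{i+j}\leq0$.

Conversely, assume (\ref{eq_conv}) and let $I$ have $N\geq1$ members. Its last member shows that
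\begin{equation}\label{eq_last}
\lambda(I)\geq N(1-1.02/K).
\end{equation}
If $I$ contains no $Y$, then $w(I)\leq0.101NK^2$, and (\ref{eq_scaled}) follows. If it contains $k\geq2$ of the $Y$'s, then, as there are at most $1.03K$ other hypotheses,
\[
w(I)\leq(0.9k+0.11)K^3\leq0.98kK^3\leq K^2\lambda(I).
\]
So let $Y_j$ be the only $Y$ in $I$, and write $s=s_j$. Facts 1 and 2 give
\[
w(I)/K^2\leq s-0.1+0.101\max(N-s+1,0).
\]
This proves (\ref{eq_scaled}) in three cases. If $N\leq s-1$, use $\lambda(I)\geq1/q(Y_j)\geq s-0.01$. If $N\geq s+2$, use $\lambda(I)\geq N-1.1$, which follows from (\ref{eq_last}) and $N\leq1.04K$. If $N=s+1$ and the last member is an $X$, use $\lambda(I)\geq s+0.99$.

In the remaining case either $N=s$, or $N=s+1$ and the last member is some $Z_l$. Let $i$ be such that the member of rank $s$ is $X_i$, and put $i=n-1$ if that member is a $Z$. Either way, its weight is at most $w(X_i)$, and $\lambda(I)\geq\lambda_{ij}$. If $N=s$ or $l\geq i+j$, then fact 1, (\ref{eq_id1}) and (\ref{eq_conv}) give $w(I)\leq K^2\lambda_{ij}\leq K^2\lambda(I)$. If $l=i+j-k$ with $k\geq1$, they give, together with (\ref{eq_id2}),
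\[
w(I)\leq K^2\lambda_{ij}+2nk\leq K^2(s+1)/q(Z_l)\leq K^2\lambda(I).\qedhere
\]
\end{proof}

For polynomially bounded entries the construction uses rational numbers of $O(\log n)$ bits. An exact shortcut in time $m^{1+o(1)}$ would therefore decide (\ref{eq_conv}) in time $n^{3/2+o(1)}$, and calculate the convolution in time $n^{7/4+o(1)}$. For comparison, an exponent below 2 was achieved only recently \citep{Alman2026}, and that exponent is very close to 2. Theorem \ref{thm_conv} is a reduction, and gives no unconditional lower bound.

\section{The cumulative test}

For the cumulative test the obstacle is much stronger, and it appears arbitrarily close to the unweighted procedure.

\begin{theorem}\label{thm_hard}
Fix rational numbers $\alpha\in(0,1)$ and $\eta>0$. For the cumulative test, with rational $p$-values and integer weights written in binary, it is coNP-complete to decide whether a given hypothesis is rejected, and also whether any hypothesis is rejected. This remains true if there are only three distinct $p$-values and all weights are at most $(1+\eta)w_{\min}$.
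\end{theorem}

\begin{proof}
A set $I\ni i$ with $w(I)>\alpha\lambda(I)$ certifies that $i\notin R_\alpha$, so both problems are in coNP.

It is NP-complete to decide whether some subset of given positive integers $a_1,\ldots,a_n$ has a given sum $b>0$ \citep{Karp1972}. Put $a_{n+1}=\ldots=a_{2n}=0$. The question is then whether there is an $S\subseteq\{1,\ldots,2n\}$ with $|S|=n$ and $a(S)=b$. Let
\[
M=\lceil1/\eta\rceil\,(1+b+a_1+\ldots+a_n),\qquad G=(n+1)M+b+1.
\]
Take one hypothesis $H_0$ with weight $M$ and $p$-value $\alpha M/(2G-2)$. Take $2n$ \emph{middle} hypotheses with weights $M+a_j$ and $p$-value $\alpha/2$. Take $n+1$ \emph{upper} hypotheses with $p$-value 1, of which $n$ have weight $M$ and one has weight $M+b+1$, so that their total weight is $G$. All weights lie between $M$ and $(1+\eta)M$.

Since $\alpha<1$, an upper $p$-value never makes a local test reject. The intersection of one middle hypothesis with all upper ones is not rejected, because $G>M+a_j$. So only $H_0$ can be rejected by closed testing.

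Let $I\ni0$, let $y\leq G$ be the weight of its upper members, and let $x=w(I)-y$. The $p$-value of $H_0$ fails to reject $H_I$ if and only if $x+y\geq2G-1$. In that case $x\geq G-1>M$, so $I$ has middle members, and these fail to reject $H_I$ if and only if $y\geq x+1$. Hence $H_I$ is not rejected if and only if $y=G$ and $x=G-1$. For the set $S$ of middle members, the last equation reads $|S|M+a(S)=nM+b$. Both $a(S)$ and $b$ are less than $M$, so this means $|S|=n$ and $a(S)=b$. Thus $H_0$ is rejected if and only if no such $S$ exists.
\end{proof}

The weights in this proof have many digits. For weights such as whole percentages, exact calculation is possible. We first note a simplification. For $j\in I$ write $A_j(I)=w(\{l\in I\colon l>j\})$.

\begin{lemma}\label{lemma_tail}
For the cumulative test, $\tilde p_i$ is attained by a set $I$ with $\min I=i$.
\end{lemma}

\begin{proof}
By (\ref{eq_lambda}),
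\[
\frac{w(I)}{\lambda(I)}=\min_{j\in I}\frac{p_j}{1-A_j(I)/w(I)}.
\]
Deleting the indices below $i$ removes terms from the minimum. In each remaining term it preserves $A_j(I)$ and does not increase $w(I)$, so the term does not decrease.
\end{proof}

This allows one backward recursion, in the style of \cite{Lawler1969}, to serve all hypotheses.

\begin{theorem}\label{thm_integer}
For the cumulative test with positive integer weights, $R_\alpha$ can be found in $O(m\,w_{\mathrm{tot}})$ time.
\end{theorem}

\begin{proof}
The local test fails to reject $H_I$ if and only if $w(I)(\alpha-p_j)<\alpha A_j(I)$ for all $j\in I$. We write this as $w(I)<\kappa_j(A_j(I))$, where
\[
\kappa_j(A)=\sup\{W>0\colon W(\alpha-p_j)<\alpha A\}\in[0,\infty]
\]
and $\sup\emptyset=0$. Let $D_j(A)$ be the largest value of $\min_{l\in J}\kappa_l(A_l(J))$ over all $J\subseteq\{j,\ldots,m\}$ with $w(J)=A$, or 0 if there is no such $J$. Then $D_{m+1}(0)=\infty$, and $D_{m+1}(A)=0$ for $A\neq0$. Distinguishing whether $j\in J$ gives
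\[
D_j(A)=\max\big\{D_{j+1}(A),\;\min\{D_{j+1}(A-w_j),\,\kappa_j(A-w_j)\}\big\},
\]
where the second term is omitted if $A<w_j$. By Lemma \ref{lemma_tail}, $i\notin R_\alpha$ if and only if $A+w_i<\min\{D_{i+1}(A),\kappa_i(A)\}$ for some integer $0\leq A\leq w_{\mathrm{tot}}$. The recursion and these checks take $O(m\,w_{\mathrm{tot}})$ steps.
\end{proof}

\section{A conservative shortcut in nearly linear time}

For large problems with arbitrary weights we give a conservative shortcut whose loss can be made as small as desired. Let $\rho=w_{\mathrm{tot}}/w_{\min}$. We have $\rho\geq m$, and $\log\rho=O(\log m)$ if the ratios of the weights are bounded by a polynomial in $m$. The idea of thinning the states of a recursion comes from approximation schemes for scheduling \citep{Sahni1976, Gens1981}. Here we run the recursion backwards on intervals of starting times, so that the errors do not accumulate and one pass handles all hypotheses.

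\begin{theorem}\label{thm_approx}
For arbitrary positive weights and $0<\varepsilon\leq1$, a set $R$ with
\[
R_{\alpha/(1+\varepsilon)}\subseteq R\subseteq R_\alpha
\]
can be found in $O(\varepsilon^{-1}m\log m\log\rho)$ time for the ratio test, and in $O(\varepsilon^{-2}m\log^2\rho)$ time for the cumulative test.
\end{theorem}

\begin{proof}
Put $\gamma=1+\varepsilon/3$, so that $\gamma^2<1+\varepsilon$. Let $W$ run through the $O(\varepsilon^{-1}\log\rho)$ values $w_{\min}\gamma^k\leq w_{\mathrm{tot}}$, $k=0,1,\ldots$, and put $\lambda=\gamma W/\alpha$. For each $W$ we will mark indices in such a way that
\begin{enumerate}
\item[(a)] $i$ is marked if it belongs to a $\lambda$-feasible set $I$ with $w(I)\geq W$, where for the cumulative test we require this only if $\min I=i$;
\item[(b)] every marked $i$ belongs to a $\gamma\lambda$-feasible set of weight at least $W$.
\end{enumerate}
Let $R$ be the set of indices that are never marked. If $i\notin R_\alpha$, take $I\ni i$ with $w(I)>\alpha\lambda(I)$, with $\min I=i$ for the cumulative test by Lemma \ref{lemma_tail}. For the value $W$ with $W\leq w(I)<\gamma W$ we have $\lambda(I)<\lambda$, so $i$ is marked by (a). If $i$ is marked, then (b) gives $\tilde p_i\geq W/(\gamma\lambda)=\alpha/\gamma^2>\alpha/(1+\varepsilon)$. So $R$ has the required property, and it remains to do the marking for a given $W$.

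For the ratio test we find a heaviest feasible set by the matroid greedy algorithm \citep{Lawler1976}: take the indices in order of decreasing weight, and keep each one that preserves feasibility. The root of the tree in Lemma \ref{lemma_tree} holds the smallest slack, so this takes $O(m\log m)$ time. We then calculate all $F_i(\lambda)$ in $O(m)$ time, as in the proof of Theorem \ref{thm_ratio}, and mark $i$ if $F_i(\lambda)\geq W$.

For the cumulative test, let $S_j(\lambda)$ be the set of real $x$ for which some $J\subseteq\{j,\ldots,m\}$ satisfies
\[
x+w(J)\geq W\qquad\text{and}\qquad x+w(J\cap[j,l])\leq\lambda p_l\ \text{ for all } l\in J.
\]
Then $S_{m+1}(\lambda)=[W,\infty)$ and
\begin{equation}\label{eq_S}
S_j(\lambda)=S_{j+1}(\lambda)\cup\{x-w_j\colon x\in S_{j+1}(\lambda),\ x\leq\lambda p_j\}.
\end{equation}
Call an interval $[a,b]$, with $b=\infty$ allowed, \emph{wide} if $b\geq\gamma a$. We construct sets $\tilde S_j$, stored as sorted lists of disjoint wide intervals, such that
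\begin{equation}\label{eq_sandwich}
S_j(\lambda)\cap[w_{\min},\infty)\subseteq\tilde S_j\subseteq S_j(\gamma\lambda).
\end{equation}
Start from $\tilde S_{m+1}=[W,\infty)$. For each interval $[a,b]$ of $\tilde S_{j+1}$ with $a\leq\lambda p_j$, form the interval
\[
[a-w_j,\;b'-w_j],\qquad\text{where } b'=\min\{b,\max(\lambda p_j,\gamma a)\}.
\]
It is wide, since $b'-w_j\geq\gamma a-w_j\geq\gamma(a-w_j)$. To obtain $\tilde S_j$, add these intervals to $\tilde S_{j+1}$, merge overlapping intervals, which preserves wideness, and delete those that lie entirely below $w_{\min}$. The interval $[a,b']$ contains all points of $[a,b]$ up to $\lambda p_j$ and none beyond $\gamma\lambda p_j$. So (\ref{eq_sandwich}) follows from (\ref{eq_S}) by induction.

At most one interval of $\tilde S_j$ starts below $w_{\min}$. The others start in $[w_{\min},W]$, and by wideness their successive starting points differ by a factor larger than $\gamma$. There are therefore $O(\varepsilon^{-1}\log\rho)$ intervals, and each of the $m$ steps takes time proportional to this number. We mark $i$ if $w_i\leq\lambda p_i$ and $w_i\in\tilde S_{i+1}$. The two inclusions in (\ref{eq_sandwich}) give (a) and (b).
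\end{proof}

Since $R\subseteq R_\alpha$, this shortcut controls the FWER whenever the closed testing procedure does. With $\alpha=0.05$ and $\varepsilon=0.02$, for example, it rejects every hypothesis whose exact adjusted $p$-value is at most $0.049$.

\section{Discussion}

The two weighted Simes tests coincide for equal weights, but the closure of one can always be calculated in polynomial time, while the closure of the other is coNP-complete. Where there is no statistical reason to prefer either test, this is an argument for the ratio test. The graphical procedures of \cite{Bretz2011} with weighted Simes tests use the cumulative test and include the weighting scheme considered here, so they inherit the hardness in Theorem \ref{thm_hard}. Our algorithms, on the other hand, need the weights in each intersection to be proportional to fixed $w_i$.

For the ratio test the matroid structure also gives the confidence bounds of \cite{Goeman2011} in polynomial time. The upper bound for the number of true hypotheses in a set $S$ is the largest $|I\cap S|$ over the sets $I$ not rejected by the local test. Such an $I$ extends to a basis at $\lambda=\lambda(I)$, which is not rejected either. It therefore suffices to find, for each $k$ and each $\lambda$ in Algorithm \ref{alg_sweep}, a heaviest basis with exactly $k$ elements in $S$, and to compare its weight with $\alpha\lambda$. This is a weighted matroid intersection problem, which can be solved in polynomial time \citep{Lawler1976}.

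All running times in this paper are worst-case bounds; we have not measured them in an implementation. The exact complexity for the ratio test remains open. Theorem \ref{thm_conv} is informative only about exponents below $3/2$, while Algorithm \ref{alg_sweep} has exponent 2.

\begin{thebibliography}{99}

\bibitem[Alman and Vassilevska Williams, 2026]{Alman2026}
Alman, J. and Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

\bibitem[Benjamini and Hochberg, 1997]{Benjamini1997}
Benjamini, Y. and Hochberg, Y. (1997). Multiple hypotheses testing with weights. \emph{Scandinavian Journal of Statistics}, 24:407--418.

\bibitem[Brannath and Kluge, 2026]{Brannath2026}
Brannath, W. and Kluge, L. (2026). Principles in harmony: closed testing meets the partitioning principle for computational efficiency. arXiv:2607.04707.

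\bibitem[Bretz et~al., 2011]{Bretz2011}
Bretz, F., Posch, M., Glimm, E., Klinglmueller, F., Maurer, W., and Rohmeyer, K. (2011). Graphical approaches for multiple comparison procedures using weighted Bonferroni, Simes, or parametric tests. \emph{Biometrical Journal}, 53:894--913.

\bibitem[Brualdi, 1969]{Brualdi1969}
Brualdi, R.~A. (1969). Comments on bases in dependence structures. \emph{Bulletin of the Australian Mathematical Society}, 1:161--167.

\bibitem[Cygan et~al., 2019]{Cygan2019}
Cygan, M., Mucha, M., W\c{e}grzycki, K., and W{\l}odarczyk, M. (2019). On problems equivalent to $(\min,+)$-convolution. \emph{ACM Transactions on Algorithms}, 15:14. Theorem 7 of arXiv:1702.07669.

\bibitem[Dobriban, 2020]{Dobriban2020}
Dobriban, E. (2020). Fast closed testing for exchangeable local tests. \emph{Biometrika}, 107:761--768.

\bibitem[Gabow and Tarjan, 1984]{Gabow1984}
Gabow, H.~N. and Tarjan, R.~E. (1984). Efficient algorithms for a family of matroid intersection problems. \emph{Journal of Algorithms}, 5:80--131.

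\bibitem[Gens and Levner, 1981]{Gens1981}
Gens, G.~V. and Levner, E.~V. (1981). Fast approximation algorithm for job sequencing with deadlines. \emph{Discrete Applied Mathematics}, 3:313--318.

\bibitem[Goeman et~al., 2019]{Goeman2019}
Goeman, J.~J., Meijer, R.~J., Krebs, T.~J.~P., and Solari, A. (2019). Simultaneous control of all false discovery proportions in large-scale multiple hypothesis testing. \emph{Biometrika}, 106:841--856.

\bibitem[Goeman and Solari, 2011]{Goeman2011}
Goeman, J.~J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statistical Science}, 26:584--597.

\bibitem[Hochberg and Liberman, 1994]{Hochberg1994}
Hochberg, Y. and Liberman, U. (1994). An extended Simes' test. \emph{Statistics \& Probability Letters}, 21:101--105.

\bibitem[Holm, 1979]{Holm1979}
Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scandinavian Journal of Statistics}, 6:65--70.

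\bibitem[Hommel, 1988]{Hommel1988}
Hommel, G. (1988). A stagewise rejective multiple test procedure based on a modified Bonferroni test. \emph{Biometrika}, 75:383--386.

\bibitem[Hommel et~al., 2007]{Hommel2007}
Hommel, G., Bretz, F., and Maurer, W. (2007). Powerful short-cuts for multiple testing procedures with special reference to gatekeeping strategies. \emph{Statistics in Medicine}, 26:4063--4073.

\bibitem[Karp, 1972]{Karp1972}
Karp, R.~M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, New York.

\bibitem[Lawler, 1976]{Lawler1976}
Lawler, E.~L. (1976). \emph{Combinatorial Optimization: Networks and Matroids}. Holt, Rinehart and Winston, New York.

\bibitem[Lawler and Moore, 1969]{Lawler1969}
Lawler, E.~L. and Moore, J.~M. (1969). A functional equation and its application to resource allocation and sequencing problems. \emph{Management Science}, 16:77--84.

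\bibitem[Li and Guo, 2026]{Li2026}
Li, B. and Guo, W. (2026). Weighted Holm procedures: theory, properties, and recommendations. arXiv:2604.20016.

\bibitem[Marcus et~al., 1976]{Marcus1976}
Marcus, R., Peritz, E., and Gabriel, K.~R. (1976). On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika}, 63:655--660.

\bibitem[Meijer et~al., 2019]{Meijer2019}
Meijer, R.~J., Krebs, T.~J.~P., and Goeman, J.~J. (2019). Hommel's procedure in linear time. \emph{Biometrical Journal}, 61:73--82.

\bibitem[Meijer et~al., 2017]{Meijer2017}
Meijer, R.~J., Krebs, T.~J.~P., Solari, A., and Goeman, J.~J. (2017). A shortcut for Hommel's procedure in linearithmic time. arXiv:1710.08273.

\bibitem[Ramdas et~al., 2019]{Ramdas2019}
Ramdas, A., Barber, R.~F., Wainwright, M.~J., and Jordan, M.~I. (2019). A unified treatment of multiple testing with prior knowledge using the p-filter. \emph{Annals of Statistics}, 47:2790--2821.

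\bibitem[Sahni, 1976]{Sahni1976}
Sahni, S.~K. (1976). Algorithms for scheduling independent tasks. \emph{Journal of the ACM}, 23:116--127.

\bibitem[Simes, 1986]{Simes1986}
Simes, R.~J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika}, 73:751--754.

\bibitem[Tamhane and Liu, 2008]{Tamhane2008}
Tamhane, A.~C. and Liu, L. (2008). On weighted Hochberg procedures. \emph{Biometrika}, 95:279--294.

\end{thebibliography}

\end{document}
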